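# The Exact Training Threshold of Social Machine Learning with Frozen Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, agents train classifiers independently, freeze them, and accumulate their scores over a graph to classify a stream of unlabeled data. Existing guarantees need order $1/\Delta^2$ training samples per agent, where $\Delta$ measures the separation between the classes. We determine how far this requirement can be lowered in a large network. For linear classifiers in $\mathbb R^m$ and every $\Delta\in(0,1)$, the worst-case probability of error can be driven to zero if and only if each agent has at least $m+1$ samples. The converse covers every bounded deterministic training rule, even with an infinite stream. The obstruction is the freezing step: if agents may inspect the beginning of their streams before fixing their scores, two samples suffice in every dimension. For arbitrary families of VC dimension $d$, we give a frozen rule with $d+2$ samples, which is within one sample of optimal.

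**Keywords:** Social machine learning, probability of error, minimax lower bound, sample complexity

## 1. Introduction

Social machine learning (SML) lets a network solve a hypothesis testing problem without knowing its likelihood models [1, 2]. In the *training* phase, every agent fits a score function to its own labeled samples. The scores are then frozen. In the *prediction* phase, the agents evaluate them on streaming observations and combine the results over a graph.

Hu, Bordignon, Kayaalp and Sayed [1] bounded the error of this strategy for finite training sets and finite streams. Their bound requires the Rademacher complexity of the classifiers to be small compared with the separation $\Delta$ between the classes. This takes order $1/\Delta^2$ samples per agent, however many agents there are. Yet a large network does not need good individual classifiers. It needs only a small bias in the right direction, which averaging can amplify. How many samples does an agent need to guarantee such a bias? Does the two-phase architecture affect the answer?

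We answer both questions. The table gives the number of samples per agent at which the worst-case error can be made to vanish as the network grows.

| Classifiers | Scores are fixed | Samples per agent |
|---|---|---|
| Linear, in $\mathbb R^m$ | before prediction | exactly $m+1$, for every $\Delta<1$ |
| Linear, in $\mathbb R^m$ | after finitely many stream samples | exactly $2$, for every $\Delta\le 1/2$ |
| Worst family of VC dimension $d$ | before prediction | $d+1$ or $d+2$, for every $\Delta<1$ |

The dependence on $\Delta$ can therefore be removed altogether, while the dependence on the dimension cannot be removed within the SML architecture. The price is network size: our guarantees become useful when the number of agents is exponential in the dimension, or in its square for the second row.

***Related works.*** The recent analysis [3] extends [1] to approximate training and limited communication, and retains the Rademacher condition for consistent training. With one decision maker, the task is likelihood-free hypothesis testing [4]. Testing against a restricted family of distinguishers is studied in [5], where the distribution-free bound is $O(d/\Delta^2)$ samples.

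The closest result in spirit is due to Aliakbarpour et al. [6]. They show that exactly $k+2$ samples per task are needed to metalearn a shared representation for halfspaces in $\mathbb R^k$, in the realizable case. Our agents share no representation, their classes may overlap, and our lower bound comes from the architecture rather than from a lack of information. Sample compression [7] offers another route to a bound independent of $\Delta$, but the best general scheme we know of keeps $O(d^2\log^2 d)$ examples [8].

Our proofs borrow several ideas: centered kernel scores [9], the polynomial identity in Smolensky's proof of the Sauer–Shelah lemma [10], the rank statistics of Lehmann and Rényi [11], Hunt–Stein averaging over a group [12], and the bracketing of halfspaces by decomposing dual cells [13].

*Notation:* A tilde marks training quantities. We write $\nu g=\int g\,d\nu$, and $\bar h=(1,h)\in\mathbb R^{m+1}$ for $h\in\mathbb R^m$. The symbol $\mathsf c$ denotes a positive absolute constant that may change between occurrences.

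## 2. The SML strategy with a general training rule

There are $K$ agents and two classes $\gamma=\pm1$. Agent $k$ has unknown likelihoods, which we write as
$$L_k(\cdot|\gamma)=M_k+\gamma\nu_k .$$
Here $M_k$ is their average and $\nu_k$ is half their difference. Thus $\nu_k$ has total mass zero and $|\nu_k|\le M_k$.

### 2.1. Training phase

**Assumption 1 (Sampling).** The training set $\mathcal D_k$ consists of $N$ i.i.d. pairs $(\tilde h_{k,n},\tilde\gamma_{k,n})$, with uniform labels and $\tilde h_{k,n}\sim L_k(\cdot|\tilde\gamma_{k,n})$. The true state $\gamma_0$ is uniform. Given $\gamma_0$, the stream $h_{k,1},h_{k,2},\dots$ is i.i.d. from $L_k(\cdot|\gamma_0)$, and all training sets and streams are independent. ∎

Independence of the training sets across agents is what allows a large network to help. The bounds in [1] do not exploit it. A training pair satisfies
$$\mathbb E\,g(\tilde h)=M_kg,\qquad \mathbb E\,\tilde\gamma\, g(\tilde h)=\nu_kg. \tag{1}$$

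A *frozen rule* assigns to each agent a bounded measurable map $c_k$, which produces the score $\tilde c_k(h)=c_k(\mathcal D_k,h)$. The map may depend on the agent, the network and the parameter $\Delta$ below. The rule is *normalized* if all $|c_k|\le1$. Debiased empirical risk minimization, as used in [1], is a frozen rule.

As in [1], agent $k$ has a family $\mathcal F_k$ of functions bounded by $\beta$. Let $\mathcal C_k$ consist of the decision regions $\{f>t\}$, for $f\in\mathcal F_k$ and $t\in\mathbb R$, and put
$$\Delta_k=\sup_{C\in\mathcal C_k}\big|L_k(C|+1)-L_k(C|-1)\big|=2\sup_{C\in\mathcal C_k}|\nu_k(C)|.$$
By *linear classifiers* we mean the logits $w^\top h+b$ on $\mathbb R^m$, with unrestricted $w,b$, clipped to $[-\beta,\beta]$. Their nontrivial decision regions are the open halfspaces.

### 2.2. Prediction phase

Let $A=[a_{\ell k}]$ be a primitive left-stochastic matrix with Perron vector $p$. Starting from $\lambda_{k,0}=0$, the agents run
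$$\lambda_{k,i}=\sum_{\ell}a_{\ell k}\big(\lambda_{\ell,i-1}+\tilde c_\ell(h_{\ell,i})\big). \tag{2}$$
The error after $S$ observations is $P^e_{k,S}=\mathbb P(\gamma_0\lambda_{k,S}\le0)$. Almost surely $\lambda_{k,i}/i\to\Lambda^{\gamma_0}$ [1, 2], where
$$\Lambda^\gamma=\sum_kp_kV_k^\gamma,\qquad V_k^\gamma=\int\tilde c_k\,dL_k(\cdot|\gamma).$$
The probability of $\delta$-margin consistent training, introduced in [1], is
$$P_{c,\delta}=\mathbb P(\Lambda^{+}>\delta,\ \Lambda^{-}<-\delta),\qquad P_c=P_{c,0}.$$
The infinite-stream error $P_e=\mathbb P(\gamma_0\Lambda^{\gamma_0}\le0)$ satisfies
$$(1-P_c)/2\le P_e\le1-P_c. \tag{3}$$

**Assumption 2 (Informative network).** $\sum_kp_k\Delta_k\ge\Delta>0$. ∎

We call likelihoods satisfying this assumption a *$\Delta$-model*.

To compare with [1], let $\Phi$ be their convex, $L_\Phi$-Lipschitz loss and $\mathsf R^o$ their network target risk. Since $\nu_kf=\int_{-\beta}^\beta\nu_k(f>t)\,dt$, Jensen's inequality gives $\mathbb E\Phi(\tilde\gamma f(\tilde h))\ge\Phi(0)-L_\Phi\beta\Delta_k$. Their condition $\mathsf R^o<\Phi(0)$ therefore implies Assumption 2 with
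$$\Delta=\frac{\Phi(0)-\mathsf R^o}{L_\Phi\beta}.$$
Their condition on the Rademacher complexity implies $\rho<\beta\Delta/8$. For linear classifiers, the constant function $\beta$ and Khintchine's inequality give $\rho\ge\beta/\sqrt{2N}$. The results of [1] then require $N>32/\Delta^2$.

## 3. Consistency with a fixed number of training samples

Define
$$K_{\rm eff}=\Big(\sum_kp_k^2\Big)^{-1},\qquad \kappa=\max_k\sum_{\tau\ge1}\sum_\ell\big|[A^\tau]_{\ell k}-p_\ell\big|<\infty .$$
For doubly stochastic $A$ we have $K_{\rm eff}=K$. We do not use the estimate $\kappa\le4\log K/(1-\sigma)$ quoted in [1], where $\sigma$ is the second largest eigenvalue modulus. It fails for a lazy biased walk on a path, where $\sigma$ stays away from one and $\kappa$ grows linearly in $K$.

We say that a normalized rule *achieves margin $\delta$* if, for every network and every $\Delta$-model,
$$P_{c,\delta}\ge1-2e^{-K_{\rm eff}\delta^2/2}, \tag{4}$$
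$$P^e_{k,S}\le e^{-K_{\rm eff}\delta^2/2}+\exp\Big\{-\frac{(\delta S-\kappa)^2}{2S}\Big\}\qquad\text{for all }k\text{ and }S\ge\kappa/\delta. \tag{5}$$
These bounds have the form of Theorems 2 and 3 of [1], with the number of agents in place of the number of training samples.

**Theorem 1 (Arbitrary classifier families).** *Suppose that each $\mathcal C_k$ has VC dimension at most $d$. Then a frozen rule with $N=d+2$ achieves margin*
$$\delta=\tfrac14(\Delta/2)^{2d+2}.$$

*Proof.* See Appendix A. ∎

We assume here that the set of $(d+1)$-tuples on which a given label pattern is realizable is measurable. This holds for countable and for semialgebraic families. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$, so Theorem 1 uses $m+3$ samples for them. Their geometry saves two more.

**Theorem 2 (Linear classifiers).** *For linear classifiers in $\mathbb R^m$, a frozen rule with $N=m+1$ achieves a margin*
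$$\delta\ge\Big(\frac{\Delta}{\mathsf c\,m\log(2m/\Delta)}\Big)^{m+3}.$$

*Proof.* See Appendix B. ∎

Neither rule needs to know $\Delta$, and each reads only one label per agent. The remaining samples generate test functions and center the score. The centering is exact in expectation, so no agent pushes the network in the wrong direction on average.

## 4. The training threshold and the cost of freezing

With one sample fewer than in Theorem 2, the behavior reverses.

**Theorem 3 (Converse for frozen rules).** *Consider linear classifiers in $\mathbb R^m$ and any frozen rule with $N\le m$.*

*(a) If the rule is normalized, then for every network and every $\delta>0$,*
$$\inf P_{c,\delta}\le e^{-K_{\rm eff}\delta^2/2},$$
*where the infimum is over models in which every agent's classes are linearly separable.*

*(b) If $A$ is doubly stochastic and $\Delta\in(0,1)$, then some $\Delta$-model has*
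$$P_c\le \mathsf C_m\sqrt{\Delta+1/K},\qquad \mathsf C_m=(4m+6)(2m+2)^{m/2}.$$

*(c) In the setting of (b), there are $\eta>0$ and $K_0$, depending only on $m$ and $\Delta$, such that some $\Delta$-model has $P_c\le1-\eta$ whenever $K\ge K_0$.*

*Proof.* See Appendix C. ∎

For a small fixed $\delta$, one training sample thus moves the worst-case value of $P_{c,\delta}$ from exponentially close to zero to exponentially close to one. Parts (b) and (c) show that giving up the margin does not help. By (3), a large network with small $\Delta$ does little better than guessing. The models used in the proof satisfy the condition $\mathsf R^o<\Phi(0)$ of [1].

**Corollary 1 (Exact threshold).** *Fix $m\ge1$ and $\Delta\in(0,1)$, and consider linear classifiers on doubly stochastic networks. Then*
$$\lim_{K\to\infty}\ \inf_{\text{frozen rules}}\ \sup_{\Delta\text{-models}}P_e=0\quad\Longleftrightarrow\quad N\ge m+1.$$

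*Proof.* Combine Theorem 2, Theorem 3(c) and (3). ∎

The next result locates the cause of this threshold.

**Theorem 4 (Delayed freezing).** *Consider linear classifiers in $\mathbb R^m$ and $N=2$. Let each agent use the first $n$ observations of its stream in choosing its score, and then run (2) on the subsequent observations. For some $n\le\mathsf c\,m^2\Delta^{-1}\log(2m/\Delta)$, there are normalized scores for which (5) holds for every network and every $\Delta$-model, with*
$$\delta\ge\Big(\frac{\Delta}{2m}\Big)^{\mathsf c m^2}.$$
*If $N=1$ and $\Delta\le1/2$, every procedure, even a centralized one, errs with probability at least $1/2$ for some $\Delta$-model and some true state.*

*Proof.* See Appendix D. ∎

For $2\le N\le m$, the data therefore contain enough information, and recursion (2) can extract it. The failure in Theorem 3 comes only from fixing the scores before the stream begins.

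## 5. Concluding remarks

The local sample requirement of SML can be made independent of the separation between the classes. For linear classifiers it can be lowered to $m+1$ and no further, unless the freezing step is postponed.

These are minimax statements: the hard models may depend on the rule and on $K$. Our scores need not belong to $\mathcal F_k$, and we do not claim that the margins are optimal. Parts (b) and (c) of Theorem 3 concern deterministic rules, while the proof of part (a) also allows private randomness. Whether $d+1$ samples suffice for every family of VC dimension $d$ is left open.

## Appendix A. Proof of Theorem 1

Call $s_k(\gamma)=\gamma\,\mathbb EV_k^\gamma$ the *drift* of agent $k$.

**Lemma 1 (From drift to margin).** *A normalized rule satisfies (4) and (5) whenever $\sum_kp_ks_k(\gamma)\ge2\delta$ for both $\gamma$.*

*Proof.* The variables $V_k^\gamma\in[-1,1]$ are independent. Hoeffding's inequality gives $\mathbb P(\gamma\Lambda^\gamma\le\delta)\le e^{-K_{\rm eff}\delta^2/2}$, and (4) follows.

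For (5) we follow [1]. Condition on $\gamma_0=\gamma$ and on scores with $\gamma\Lambda^\gamma>\delta$. Then
$$\gamma\lambda_{k,S}=\sum_{i=1}^S\gamma\sum_\ell[A^{S+1-i}]_{\ell k}\,\tilde c_\ell(h_{\ell,i})$$
is a sum of $S$ independent terms in $[-1,1]$, with mean at least $\delta S-\kappa$. Apply Hoeffding's inequality again. ∎

We omit the agent index when no confusion can arise.

**A polynomial identity.** For each tuple $x=(x_1,\dots,x_{d+1})$, let $W(x)\in\{\pm1\}^{d+1}$ be the lexicographically first pattern that $\mathcal C$ does not realize on $x$. Fix $C\in\mathcal C$ and put $f=2\cdot\mathbf 1_C-1$. Some coordinate has $f(x_i)=-W_i(x)$, so $\prod_i(f(x_i)+W_i(x))=0$. Writing $W_I=\prod_{i\in I}W_i$ and expanding, we obtain
$$\prod_{i=1}^{d+1}f(x_i)=-\sum_{I\ne\emptyset}W_I(x)\prod_{i\notin I}f(x_i). \tag{6}$$

For a $d$-tuple $z$, let $g_{I,z}(h)\in\{\pm1\}$ be the value of $W_I$ on the tuple obtained by inserting $h$ into $z$ at position $\min I$. These functions do not depend on $C$.

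Integrate (6) against $\nu^{\otimes(d+1)}$. The left side becomes $(2\nu(C))^{d+1}$. In the term indexed by $I$, integrate first over $x_{\min I}$, which appears in no factor $f$. Since $|f|=1$ and $|\nu|\le M$, taking the supremum over $C$ gives
$$\Delta_k^{d+1}\le\sum_{I\neq\emptyset}\mathbb E_{z\sim M^d}|\nu g_{I,z}|.$$
Let $\operatorname{avg}_I$ denote the average over the $2^{d+1}-1$ nonempty sets $I$. By Cauchy–Schwarz,
$$\operatorname{avg}_I\mathbb E_z(\nu g_{I,z})^2\ge(\Delta_k/2)^{2d+2}. \tag{7}$$

**The rule.** Put $z=(\tilde h_1,\dots,\tilde h_d)$ and
$$\tilde c(h)=\tfrac12\,\tilde\gamma_{d+1}\operatorname{avg}_I\ g_{I,z}(\tilde h_{d+1})\big(g_{I,z}(h)-g_{I,z}(\tilde h_{d+2})\big).$$
This score is normalized. By (1) and independence, its drift under either class is $\frac12\operatorname{avg}_I\mathbb E(\nu g_{I,z})^2$. By (7) and Jensen's inequality, $\sum_kp_ks_k(\gamma)\ge\frac12(\Delta/2)^{2d+2}$. Lemma 1 completes the proof. ∎

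## Appendix B. Proof of Theorem 2

For real numbers $a,b,c$, define
$$T(a,b,c)=\mathbb P(a\prec b\prec c)-\mathbb P(a\prec c\prec b),$$
where $\prec$ is the usual order with ties broken by independent uniform variables. The function $T$ is deterministic, bounded by one, and antisymmetric in $(b,c)$.

**Lemma 2 (A three-point statistic).** *Let $M$ be a probability measure on $\mathbb R$, and let $\nu$ have total mass zero and $|\nu|\le M$. Put $\chi=\sup_t|\nu((-\infty,t])|$. For $\gamma=\pm1$,*
$$\gamma\iiint T(a,b,c)\,d\nu(a)\,d(M+\gamma\nu)(b)\,dM(c)\ge\chi^3.$$

*Proof.* The part with $dM(b)\,dM(c)$ vanishes by antisymmetry.

Let $F$ be the distribution function of $M$. Map a point $a$ with tie-breaker $u\in[0,1]$ to $F(a-)+uM(\{a\})$. This map almost surely preserves $\prec$. It sends $M$ to Lebesgue measure on $[0,1]$, and $\nu$ to a measure with density $|g|\le1$.

The function $G(t)=\int_0^tg$ is 1-Lipschitz, vanishes at $0$ and $1$, and has $\max|G|\ge\chi$. The remaining integral equals
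$$\int_0^1\Big[\tfrac12G(c)^2-G(c)\big(G(1)-G(c)\big)\Big]dc=\tfrac32\int_0^1G^2\ge\tfrac32\int_{-\chi}^{\chi}(\chi-|t|)^2dt=\chi^3.\qquad∎$$

**Lemma 3 (Flags).** *Let a finite set $U$ span an $r$-dimensional vector space, and let $\ell$ be a linear functional that vanishes nowhere on $U$. There are a basis $v_1,\dots,v_r\in U$ and signs $\epsilon_1,\dots,\epsilon_r$ such that $\{\ell>0\}$ agrees on $U$ with the disjoint union of the sets*
$$H_j=\operatorname{span}(v_1,\dots,v_j)+\epsilon_{j+1}\mathbb R_{>0}\,v_{j+1},\qquad 0\le j<r. \tag{8}$$

*Proof.* We use induction on $r$, the case $r=0$ being empty. The polyhedral cone $\{\ell':\ell(u)\ell'(u)\ge0\text{ for all }u\in U\}$ is nonzero and contains no line. It therefore has an extreme ray $\ell'$, and $U\cap\ker\ell'$ spans $\ker\ell'$.

Apply the induction hypothesis to $U\cap\ker\ell'$. Choose $v_r\in U\setminus\ker\ell'$ and $\epsilon_r=\operatorname{sign}\ell'(v_r)$. Then $H_{r-1}=\{\ell'>0\}$, and $\ell'$ has the sign of $\ell$ on $U\setminus\ker\ell'$. ∎

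**The rule.** Given anchor points $z=(z_1,\dots,z_{m-1})$, put $E_j=\operatorname{span}(\bar z_1,\dots,\bar z_j)$ for $0\le j<m$. Let $u_j(h)$ be the normalized projection of $\bar h$ onto $E_j^\perp$, with $u_j(h)=0$ if $\bar h\in E_j$. Define $m+1$ real functions as follows.

- For $j<m$, let $\varphi_j=\iota\circ u_j$, where $\iota:\mathbb R^{m+1}\to\mathbb R$ is a fixed Borel injection.
- If $E_{m-1}^\perp$ is a plane and $u_{m-1}(h)\ne0$, let $\varphi_m(h)\in[0,2\pi)$ be the polar angle of $u_{m-1}(h)$, in a basis of that plane chosen by Gram–Schmidt. Otherwise put $\varphi_m(h)=-1$.

The agent takes $z=(\tilde h_1,\dots,\tilde h_{m-1})$ and uses the normalized score
$$\tilde c(h)=\frac{\tilde\gamma_m}{m+1}\sum_{j=0}^mT\big(\varphi_j(\tilde h_m),\varphi_j(h),\varphi_j(\tilde h_{m+1})\big).$$
Let $\chi(z)=\max_j\sup_t|\nu(\varphi_j\le t)|$. By (1) and Lemma 2, applied to the images of $M$ and $\nu$ under each $\varphi_j$,
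$$s_k(\gamma)\ge\frac{\mathbb E_{z\sim M^{m-1}}\,\chi(z)^3}{m+1}\ge0. \tag{9}$$

**The statistic controls flags.** Take a flag (8) in $\mathbb R^{m+1}$, and suppose $\bar z_i=v_i$ for $i\le\min(r,m-1)$. Let $Q=\{h:\bar h\in\bigcup_jH_j\}$.

For $j<m$, the set $\{h:\bar h\in H_j\}$ is a level set of $u_j$, and hence of $\varphi_j$. If $r=m+1$, then $H_m$ is an open halfspace whose boundary contains $E_{m-1}$. Membership in $H_m$ then means that $u_{m-1}(h)$ lies in an open half-circle, so that $\varphi_m(h)$ lies in a union of at most two intervals.

The preimage of an interval under any $\varphi_j$ has $\nu$-measure at most $2\chi(z)$ in absolute value. Consequently,
$$|\nu(Q)|\le4(m+1)\chi(z). \tag{10}$$

**Good anchors have positive probability.** Suppose $\Delta_k\ge\Delta/2$, and choose a halfspace $C$ with $|\nu(C)|\ge\Delta/5$. Put $\varepsilon=\Delta/10$. Let $n\ge m+1$ be the least integer with
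$$(2n)^{m+2}e^{-\varepsilon(n-m-1)}\le\tfrac12 .$$
Then $n\le\mathsf c\,(m/\Delta)\log(2m/\Delta)$.

For the analysis only, draw $n$ independent points from $M$. There are at most $(2n)^{m+2}$ choices of indices and signs defining a set $Q$. Fix one choice and condition on its defining points. If $M(Q\triangle C)>\varepsilon$, all the other points avoid $Q\triangle C$ with probability at most $e^{-\varepsilon(n-m-1)}$. Hence, with probability at least $1/2$, every such $Q$ that agrees with $C$ on the sample satisfies $M(Q\triangle C)\le\varepsilon$.

Some $Q$ does agree with $C$ on the sample. Indeed, shift the boundary of $C$ slightly so that it misses the sample without changing any label, and apply Lemma 3. On the event above, this $Q$ has $|\nu(Q)|\ge\Delta/10$.

By (10), some ordered $(m-1)$-tuple of distinct sample indices then gives $\chi(z)\ge\Delta/(40(m+1))$. If $r<m-1$, the tuple is completed arbitrarily. There are at most $n^{m-1}$ such tuples, each with law $M^{m-1}$, so
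$$\mathbb P\Big(\chi(z)\ge\frac{\Delta}{40(m+1)}\Big)\ge\frac1{2n^{m-1}}.$$

Since $\Delta_k\le1$, the agents with $\Delta_k\ge\Delta/2$ have total Perron weight at least $\Delta/2$. By (9),
$$\sum_kp_ks_k(\gamma)\ge\frac{\Delta^4}{4\cdot40^3(m+1)^4n^{m-1}}.$$
Lemma 1 gives the theorem. ∎

## Appendix C. Proof of Theorem 3

We may take $N=m$, since a rule can ignore samples.

**A random separable model.** Write $h=(x,y)\in\mathbb R^{m-1}\times\mathbb R$ and $\bar x=(1,x)$. Fix a large number $R$. Draw independently

- $w$, uniform on $[0,1]^m$;
- $\theta=\pm e^{-t}$, with a fair sign and $t$ uniform on $[R,2R]$.

Given $(w,\theta)$, a sample from class $\gamma$ has $x$ uniform on $[0,1]^{m-1}$ and
$$y=w^\top\bar x+\theta\xi, \tag{11}$$
where $\gamma\xi$ is uniform on $[1,2]$ and independent of $x$. The hyperplane $y=w^\top\bar x$ strictly separates the classes, so $\Delta_k=1$.

**Lemma 4 (The labels of $m+1$ points are hidden).** *For $g\in\{\pm1\}^{m+1}$, let $\mathbb Q_g$ be the law of $m+1$ samples with labels $g$ from the same random model (11). Then*
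$$\varepsilon_R:=\max_{g,g'}\operatorname{TV}(\mathbb Q_g,\mathbb Q_{g'})\longrightarrow0\quad\text{as }R\to\infty.$$

*Proof.* Condition on all $x_i$ and $\xi_i$. The matrix $X$ with rows $\bar x_1,\dots,\bar x_m$ is almost surely invertible. Write $\bar x_{m+1}=\sum_{i\le m}\alpha_i\bar x_i$, and put $\zeta=\xi_{m+1}-\sum_{i\le m}\alpha_i\xi_i$. Almost surely $\zeta\neq0$.

An invertible change of variables, depending only on the $x_i$, takes $(y_1,\dots,y_{m+1})$ to
$$\Big(X^{-1}y_{1:m},\ y_{m+1}-\sum_{i\le m}\alpha_iy_i\Big)=\big(w+\theta X^{-1}\xi_{1:m},\ \theta\zeta\big).$$
Removing the shift of $w$ changes this law by at most $e^{-R}\|X^{-1}\xi_{1:m}\|_1$ in total variation. Replacing $\theta\zeta$ by $\theta$ then changes it by at most $|\log|\zeta||/R$. Both quantities tend to zero.

Neither the law of $(w,\theta)$ nor that of the $x_i$ depends on the labels. Since total variation is bounded by one, dominated convergence finishes the proof. ∎

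Define
$$B_k=\sup_{\mathcal D,h,h'}|c_k(\mathcal D,h)-c_k(\mathcal D,h')|,\qquad Y_k=V_k^+-V_k^- .$$
If agent $k$ has the random model (11), then
$$|Y_k|\le B_k,\qquad|\mathbb EY_k|\le2B_k\varepsilon_R. \tag{12}$$
For the second inequality, note that subtracting $c_k(\mathcal D,0)$ from the score leaves $Y_k$ unchanged and gives a function bounded by $B_k$. Then condition on the training labels, and apply Lemma 4 to the $m$ training points and one test point.

In each part below, we bound a probability averaged over a random model. Some realization of the model then satisfies the same bound.

**Part (a).** Give the agents independent models (11). The margin event implies $\sum_kp_kY_k>2\delta$. The $Y_k$ are independent, lie in $[-2,2]$, and have means at most $4\varepsilon_R$. For large $R$, Hoeffding's inequality bounds the average of $P_{c,\delta}$ by $\exp\{-K_{\rm eff}(\delta-2\varepsilon_R)^2/2\}$. Let $R\to\infty$.

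**Parts (b) and (c).** A rule might have very small scores on the models (11) and still get the sign right. To exclude this, we make the agents with the largest $B_k$ generate noise. We use the following theorem.

**Lemma 5 (Erdős [14]).** *Let $Z$ be a sum of $G$ independent variables, each uniform on two values at distance at least $b>0$. For an integer $r$, the probability that $Z$ lies in a given open interval of length at most $rb$ is at most the sum of the $r$ largest probabilities of $\operatorname{Bin}(G,1/2)$.*

Each of these binomial probabilities is at most $(G+1)^{-1/2}$.

Number the agents so that $B_1\le\dots\le B_K$. Put $J=\lceil\Delta K\rceil$ and $B=B_J$. Give agents $1,\dots,J$ independent models (11). Every other agent will have identical likelihoods under the two classes. Since $p_k=1/K$, the result is always a $\Delta$-model.

If $B=0$, then $\Lambda^+=\Lambda^-$ and $P_c=0$. Assume therefore that $B>0$. Put $Y=\sum_{k\le J}Y_k$. By (12) and independence, we can choose $R$ so large that
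$$\mathbb EY^2\le B^2J+(2BJ\varepsilon_R)^2\le2B^2J. \tag{13}$$

For each $k>J$, choose a training set $\mathcal D^\circ=((h_n^\circ,\gamma_n^\circ))_{n\le m}$ and points $h',h''$ with
$$c_k(\mathcal D^\circ,h')-c_k(\mathcal D^\circ,h'')\ge B/2.$$
Let an independent fair coin select $h^\circ_{m+1}\in\{h',h''\}$, and set both likelihoods equal to $\frac1{m+1}\sum_{n=1}^{m+1}\delta_{h_n^\circ}$.

Generate this agent's training set by drawing uniform indices and labels, independently of its coin. Call the agent *active* if the indices are $1,\dots,m$ and the labels are $\gamma_1^\circ,\dots,\gamma_m^\circ$, in that order. This has probability $q=(2m+2)^{-m}$. An active agent has training set $\mathcal D^\circ$. Its value $V_k^+=V_k^-$ is therefore a fair choice between two numbers at distance at least
$$b=\frac{B}{2m+2}.$$
The number $G$ of active agents is $\operatorname{Bin}(K-J,q)$ and is independent of $Y$.

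Consistent training requires
$$-\sum_{k\le J}V_k^+<\sum_{k>J}V_k^+<-\sum_{k\le J}V_k^- .$$
This interval has length at most $|Y|$. Condition on everything except the coins of the active agents, and apply Lemma 5 with $r=\lceil|Y|/b\rceil$. Using (13), Jensen's inequality and $\mathbb E(G+1)^{-1}\le1/(q(K-J+1))$, the average of $P_c$ is at most
$$\Big(\frac{\mathbb E|Y|}b+1\Big)\,\mathbb E\frac1{\sqrt{G+1}}\le\frac{(2m+3)\sqrt{2J}}{\sqrt{q(K-J+1)}}.$$
For $\Delta\le1/2$, we have $K-J+1\ge K/2$ and $J/K\le\Delta+1/K$, which gives (b). For $\Delta>1/2$, the bound in (b) is trivial.

For (c), inequality (13) gives $|Y|\le2B\sqrt J$ with probability at least $1/2$. Also, $G\ge q(1-\Delta)K/2$ with probability tending to one. For large $K$, both events hold with probability at least $1/3$. On these events $r\le t_0\sqrt G$, where $t_0$ depends only on $m$ and $\Delta$.

The bound of Lemma 5 is then at most
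$$\mathbb P\big(|\operatorname{Bin}(G,\tfrac12)-G/2|\le t_0\sqrt G/2\big).$$
Define $\eta$ by $4\eta=\mathbb P(|\mathcal N(0,1)|>t_0)$. By the central limit theorem, the last display is at most $1-3\eta$ for large $K$. The average of $P_c$ is therefore at most $1-\eta$. ∎

The proof needs only the regions $\{y>w^\top\bar x\}$, which form a family of VC dimension $m$. Thus $d+2$ in Theorem 1 cannot be replaced by $d$.

## Appendix D. Proof of Theorem 4

**The rule.** Let $\mathcal V$ consist of the lifted stream observations $\bar h_1,\dots,\bar h_n$ and the standard basis of $\mathbb R^{m+1}$. Consider the unit linear functionals whose kernels are spanned by $m$ vectors of $\mathcal V$. For each tuple $(\ell_0,\dots,\ell_m)$ of these, with repetitions allowed, form the sets
$$O=\{h:\max_i\ell_i(\bar h)>0\},\qquad I=O\cap\{h:\min_i\ell_i(\bar h)\ge0\}.$$
There are at most $J=(2(n+m+1)^m)^{m+1}$ choices of indices and orientations. Let $\mathcal B$ be the resulting family of at most $2J$ sets. The score is
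$$\tilde c(h)=\frac{\tilde\gamma_1}{|\mathcal B|}\sum_{B\in\mathcal B}\mathbf 1_B(\tilde h_1)\big(\mathbf 1_B(h)-\mathbf 1_B(\tilde h_2)\big).$$
By (1), its drift given the first $n$ observations is $|\mathcal B|^{-1}\sum_B\nu(B)^2\ge0$.

**Bracketing.** Let $C=\{h:\ell(\bar h)>0\}$ with $\ell\neq0$. Consider the cone of functionals $\ell'$ such that, for every $v\in\mathcal V$, the value $\ell'(v)$ is either zero or has the sign of $\ell(v)$. This polyhedral cone contains no line, and its extreme rays are generated by functionals from the list above.

By Carathéodory's theorem, $\ell$ is a combination of $m+1$ such generators with strictly positive coefficients, repetitions allowed. For this tuple, $I\subseteq C\subseteq O$. Moreover, $O\setminus I$ contains none of $h_1,\dots,h_n$, since no two members of the cone have opposite signs on a vector of $\mathcal V$.

Put $L=L_k(\cdot|\gamma_0)$, $L'=L_k(\cdot|-\gamma_0)$ and $\varepsilon=\Delta/4$. Choose the least $n\ge m(m+1)$ with
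$$Je^{-\varepsilon(n-m(m+1))}\le\tfrac12 .$$
This $n$ satisfies the stated bound. Each tuple depends on at most $m(m+1)$ observations. The union bound used in Appendix B therefore shows that, with probability at least $1/2$, every set $O\setminus I$ that avoids the observations has $L(O\setminus I)\le\varepsilon$. On this event,
$$L'(C)-L(C)\le L'(O)-L(O)+\varepsilon,\qquad L(C)-L'(C)\le L(I)-L'(I)+\varepsilon .$$
Hence $2\max_{B\in\mathcal B}|\nu(B)|\ge\Delta_k-\varepsilon$.

An agent with $\Delta_k\ge\Delta/2$ thus has drift at least $\Delta^2/(256J)$. These agents have total weight at least $\Delta/2$. Given $\gamma_0$, the scores are independent across agents and independent of the later observations. The proof of Lemma 1 gives (5) with
$$\delta=\frac{\Delta^3}{1024J}\ge\Big(\frac{\Delta}{2m}\Big)^{\mathsf cm^2}.$$

**One sample is insufficient.** Fix two distinct points. Given $\gamma_0$, let $L_k(\cdot|\gamma_0)$ be uniform on them. Let $L_k(\cdot|-\gamma_0)$ be a point mass at one of them, chosen by an independent fair coin for each agent. Then every $\Delta_k=1/2$.

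When $N=1$, all training features, training labels and stream observations are independent and uniform, whatever the value of $\gamma_0$. Every procedure therefore has average error at least $1/2$. ∎
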